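\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\one}{\bm{\mathrm{e}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bxi}{\bm{\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Proof of Strong Duality for Two-Stage Robust Optimization with Binary Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Subramanyam's strong duality theorem for two-stage robust problems with binary uncertain parameters and mixed-integer recourse. The original argument enumerates extreme points, treats feasible and infeasible instances separately, and seeks one finite multiplier for all first-stage decisions. We replace it with a rounding step: given a sequence of nearly feasible recourse decisions, keep their integer parts and pass to the limit in their fractional parts. The proof needs no polyhedral theory and no linear programming duality. It assumes that the recourse matrices are rational or that the integer recourse variables are bounded. The original statement omits such a condition and is false without one. We also show that the finite multiplier used in the original proof need not exist.
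\end{abstract}

\section{Motivation}\label{sec:motivation}

In two-stage robust optimization, a planner commits to a decision, an adversary selects the uncertain data, and the planner then takes a recourse action. The adversary's choices are often binary: a link fails, a facility closes, or a customer places an order. Exact algorithms such as column-and-constraint generation \cite{ZZ} must compute the adversary's best choice many times, and this is difficult when that choice changes the recourse constraints.

Subramanyam \cite{S} proposed to move the binary parameters into the recourse objective by means of a penalty with one scalar multiplier. The main theorem of that paper \cite[Theorem~2]{S} says that the resulting dual has no gap, even though the multiplier is chosen before the first-stage decision and the recourse problem may be nonconvex or infeasible. It contains strong duality for a single recourse problem \cite[Theorem~1]{S} as a special case. Our purpose is to derive both statements from the Bolzano--Weierstrass theorem and elementary linear algebra.

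\section{Problem Formulation and Contributions}\label{sec:formulation}

We keep the notation of \cite{S}. Let $\cX \subseteq \R^{n_1}$ be compact, let $\cY \subseteq \R^{n_2}$ be mixed-integer linear programming (MILP) representable, and let $\Xi \subseteq \{0,1\}^{n_p}$. All three sets are non-empty. Given real matrices $\bm{T}, \bm{W}$ and affine maps $\bm{c}, \bm{d}, \bm{h}$, the general problem is
\begin{equation}\label{P}\tag{$\mathcal{P}$}
\inf_{\bx \in \cX} \sup_{\bxi \in \Xi} \cQ(\bx,\bxi), \qquad
\cQ(\bx,\bxi) = \inf_{\by \in \cY} \big\{ \bm{c}(\bxi)^\top \bx + \bm{d}(\bxi)^\top \by : \bm{T}\bx + \bm{W}\by \geq \bm{h}(\bxi) \big\}.
\end{equation}
In the indicator problem, the parameters decide which constraints must be tight. Let $\bm{g}(\bx,\by) = \bm{T}\bx + \bm{W}\by - \bm{h}_0$, let $\cI_j^0$ and $\cI_j^1$ be sets of row indices for $j = 1, \ldots, n_p$, and put $\cI(\bxi) = \bigcup_j \cI_j^{\xi_j}$. The problem is
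\begin{equation}\label{PI}\tag{$\mathcal{P}_\mathcal{I}$}
\inf_{\bx \in \cX} \sup_{\bxi \in \Xi} \cQ_\cI(\bx,\bxi), \qquad
\cQ_\cI(\bx,\bxi) = \inf_{\by \in \cY} \left\{ \bm{c}(\bxi)^\top \bx + \bm{d}(\bxi)^\top \by :
\begin{aligned}
& \bm{g}(\bx,\by) \geq \bm{0} \\
& g_i(\bx,\by) = 0, \; i \in \cI(\bxi)
\end{aligned}
\right\}.
\end{equation}
Auxiliary variables in the representation of $\cY$ can be appended to $\by$ with zero coefficients in $\bm{d}$ and $\bm{W}$. We therefore lose nothing by writing
\[
\cY = \{ \by \in \Z^p \times \R^q : \bm{A}\by \geq \bm{a} \}.
\]
An infimum over the empty set is $+\infty$, the vector of ones is $\one$, and floors and ceilings act componentwise.

\subsection{Literature review}

The penalty used for \ref{P} appears in \cite{SEK} for continuous conic recourse, and a related reformulation is developed in \cite{LMM}. The duality proof in \cite{S} first writes the Lagrangian as a minimum over finitely many extreme points. With unbounded integer variables, this step rests on the polyhedrality of mixed-integer hulls, which Meyer \cite{M74} proved for rational data. The proof then finds a finite multiplier for each feasible pair $(\bx,\bxi)$ and takes the largest of them, with a separate argument for infeasible problems. Example~\ref{ex:unattained} below shows that the passage to one multiplier is invalid. The later correction by Lefebvre and Subramanyam \cite{LS} concerns a different result, the closed-form multiplier of \cite[Theorem~4]{S}. It also constructs a finite multiplier for the two-stage problem when the data and first-stage decisions are integer and the recourse decisions are bounded.

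For a single mixed-integer program, exact penalty theorems go back to Blair and Jeroslow \cite{BJ}; see also \cite{FAS,BNP,LSch,PKFY}. These results yield a finite penalty parameter, which the two-stage dual does not have in general. The proof in \cite{BNP} starts from Meyer's theorem that the value function of a rational MILP is lower semicontinuous \cite{M75}.

That theorem is the closest antecedent of our Lemma~\ref{lem:repair}, which is a form of it for sequences of solutions. We prove the lemma directly and claim no novelty for semicontinuity itself. Separating integer from fractional parts and rounding the right-hand side of an integral inequality are standard devices of integer programming \cite{Sch}. Taking a limit point of near-minimizers as the penalty grows is the classical convergence argument for penalty methods \cite{FM}.

\subsection{Contributions}

\begin{enumerate}
\item We prove the four duality identities of \cite[Theorems~1 and~2]{S} by one argument that relies on none of the results above. It needs no extreme points, optimal solutions or optimal multipliers, and it makes no distinction between feasible and infeasible instances.

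\item We make explicit a condition on the data, assumption~\ref{A3}, that is missing from the original statement. Without it, all four identities can fail. We do not assume relatively complete recourse or boundedness of $\cY$, and we drop the requirement that $\cX$ be MILP representable.

\item We show that the supremum in the two-stage dual need not be attained. For a fixed feasible first-stage decision it is attained, and our argument recovers this as well.
\end{enumerate}

The whole proof is in Section~\ref{sec:main}. Sections~\ref{sec:multipliers} and~\ref{sec:assumption} are complements on multipliers and on assumption~\ref{A3}, and Section~\ref{sec:conclusions} concludes.

\section{Lagrangian Dual Formulation}\label{sec:dual}

We work under three assumptions, of which the first two are those of \cite{S}.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item\label{A1} In \ref{P}, the function $\bm{d}(\bxi)^\top \by$ is bounded below on $\cY$ for each $\bxi \in \Xi$.
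\item\label{A2} In \ref{PI}, it is bounded below on $\{\by \in \cY : \bm{g}(\bx,\by) \geq \bm{0}\}$ for each $\bx \in \cX$ and $\bxi \in \Xi$.
\item\label{A3} The matrices $\bm{A}$ and $\bm{W}$ are rational, or the integer variables $y_1, \ldots, y_p$ are bounded on $\cY$.
\end{enumerate}
All other data are arbitrary real numbers. In particular, \ref{A3} is automatic for continuous and for mixed-binary recourse.

\subsection{Main results}\label{sec:main}

The penalty functions of \cite{S} are
\[
\phi(\bz,\bxi) = \one^\top \bz + \one^\top \bxi - 2\bz^\top \bxi, \qquad
\phi_\cI(\bx,\by,\bxi) = \sum_{j=1}^{n_p} \bigg[ \xi_j \sum_{i \in \cI_j^1} g_i(\bx,\by) + (1-\xi_j) \sum_{i \in \cI_j^0} g_i(\bx,\by) \bigg],
\]
and the Lagrangians, for $\lambda \geq 0$, are
\begin{align*}
\cL(\bx,\bxi,\lambda) &= \inf_{\by \in \cY,\; \bz \in [0,1]^{n_p}} \big\{ \bm{c}(\bxi)^\top \bx + \bm{d}(\bxi)^\top \by + \lambda \phi(\bz,\bxi) : \bm{T}\bx + \bm{W}\by \geq \bm{h}(\bz) \big\}, \\
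\cL_\cI(\bx,\bxi,\lambda) &= \inf_{\by \in \cY} \big\{ \bm{c}(\bxi)^\top \bx + \bm{d}(\bxi)^\top \by + \lambda \phi_\cI(\bx,\by,\bxi) : \bm{g}(\bx,\by) \geq \bm{0} \big\}.
\end{align*}
Since $\bxi$ is binary, $\phi(\bz,\bxi) = \|\bz - \bxi\|_1$ on $[0,1]^{n_p}$, and $\phi_\cI$ is a sum of the terms $g_i$ with $i \in \cI(\bxi)$, each occurring at least once. Both penalties are thus non-negative on the feasible sets of the Lagrangians. A feasible recourse decision is also feasible in the Lagrangian, with zero penalty (take $\bz = \bxi$ in $\cL$). Hence
\begin{equation}\label{eq:weak}
\cL(\bx,\bxi,\lambda) \leq \cQ(\bx,\bxi), \qquad \cL_\cI(\bx,\bxi,\lambda) \leq \cQ_\cI(\bx,\bxi).
\end{equation}

For the reverse direction, we must turn nearly feasible recourse decisions into feasible ones. Such a sequence may be unbounded and have no limit point, but its fractional parts always have one.

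\begin{lemma}[Repair of nearly feasible solutions]\label{lem:repair}
Let $\by_k \in \Z^p \times \R^q$ satisfy $\bm{G}\by_k \geq \bb_k$, where $\bb_k \to \bb$. Suppose that $\bm{G}$ is rational or that the first $p$ coordinates of the $\by_k$ are bounded. Then, along a subsequence, there are $\hat{\by}_k \in \Z^p \times \R^q$ with $\bm{G}\hat{\by}_k \geq \bb$ and $\hat{\by}_k - \by_k \to \bm{0}$.
\end{lemma}

\begin{proof}
If $\bm{G}$ is rational, scale the system so that $\bm{G}$ is integral. Pass to a subsequence on which the fractional parts $\bm{r}_k = \by_k - \lfloor \by_k \rfloor$ converge to some $\bm{r}$, and set
\[
\hat{\by}_k = \lfloor \by_k \rfloor + \bm{r}.
\]
Then $\hat{\by}_k - \by_k \to \bm{0}$, and $\hat{\by}_k \in \Z^p \times \R^q$ because the first $p$ coordinates of $\bm{r}$ vanish. Moreover,
\[
\bm{G}\lfloor \by_k \rfloor \;\geq\; \bb_k - \bm{G}\bm{r}_k \;\longrightarrow\; \bb - \bm{G}\bm{r}.
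\]
For large $k$, the integer vector $\bm{G}\lfloor \by_k \rfloor$ is therefore strictly greater than $\lceil \bb - \bm{G}\bm{r} \rceil - \one$ in every component. So it is at least $\bb - \bm{G}\bm{r}$, which means that $\bm{G}\hat{\by}_k \geq \bb$.

If the first $p$ coordinates are bounded, pass to a subsequence on which they are constant and each entry of $\bm{G}\by_k$, being bounded below, converges or tends to $+\infty$. Let $\bm{B}$ consist of the rows that converge, say $\bm{B}\by_k \to \bm{\beta}$, and let $U = \{\bm{0}\} \times \R^q$. The vector $\bm{\beta} - \bm{B}\by_k = \lim_l \bm{B}(\by_l - \by_k)$ lies in the subspace $\bm{B}U$ and tends to $\bm{0}$. A linear right inverse of $\bm{B} : U \to \bm{B}U$ maps it to some $\bm{s}_k \in U$ with $\bm{s}_k \to \bm{0}$. Set $\hat{\by}_k = \by_k + \bm{s}_k$. Then $\bm{B}\hat{\by}_k = \bm{\beta}$, which is at least the corresponding part of $\bb$, and the other entries of $\bm{G}\hat{\by}_k$ tend to $+\infty$. Thus $\bm{G}\hat{\by}_k \geq \bb$ for large $k$.
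\end{proof}

\begin{theorem}[Strong duality]\label{thm:main}
Under \ref{A1}--\ref{A3}, we have
\begin{align}
\inf_{\bx \in \cX} \sup_{\bxi \in \Xi} \cQ(\bx,\bxi) &= \sup_{\lambda \geq 0} \inf_{\bx \in \cX} \sup_{\bxi \in \Xi} \cL(\bx,\bxi,\lambda), \label{eq:general} \\
\inf_{\bx \in \cX} \sup_{\bxi \in \Xi} \cQ_\cI(\bx,\bxi) &= \sup_{\lambda \geq 0} \inf_{\bx \in \cX} \sup_{\bxi \in \Xi} \cL_\cI(\bx,\bxi,\lambda), \label{eq:indicator}
\end{align}
and, for every $\bx \in \cX$ and $\bxi \in \Xi$,
\begin{equation}\label{eq:pointwise}
\cQ(\bx,\bxi) = \sup_{\lambda \geq 0} \cL(\bx,\bxi,\lambda), \qquad
\cQ_\cI(\bx,\bxi) = \sup_{\lambda \geq 0} \cL_\cI(\bx,\bxi,\lambda).
\end{equation}
The value $+\infty$ is allowed in each identity.
\end{theorem}

\begin{proof}
The identities \eqref{eq:pointwise} are the case $\cX = \{\bx\}$, $\Xi = \{\bxi\}$ of \eqref{eq:general} and \eqref{eq:indicator}, which we prove together. By \eqref{eq:weak}, it suffices to take any real $\alpha$ greater than the right-hand side and to find $\bar{\bx} \in \cX$ whose second-stage value is at most $\alpha$ for every $\bxi \in \Xi$.

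For $k = 1, 2, \ldots$, choose $\bx_k \in \cX$ whose worst-case Lagrangian value at $\lambda = k$ is less than $\alpha$. By compactness, we may restrict $k$ to a subsequence on which $\bx_k \to \bar{\bx} \in \cX$. Now fix any $\bxi \in \Xi$. The Lagrangian problem at $(\bx_k,\bxi,k)$ has a feasible solution, $(\by_k,\bz_k)$ or $\by_k$, whose penalty $\phi_k \geq 0$ satisfies
\begin{equation}\label{eq:near}
\bm{c}(\bxi)^\top \bx_k + \bm{d}(\bxi)^\top \by_k + k\phi_k < \alpha.
\end{equation}

The costs $\bm{d}(\bxi)^\top \by_k$ are bounded below. For \ref{P}, this is \ref{A1}. For \ref{PI}, suppose that they tend to $-\infty$ on a subsequence. Lemma~\ref{lem:repair}, applied there to $\bm{A}\by_k \geq \bm{a}$ and $\bm{W}\by_k \geq \bm{h}_0 - \bm{T}\bx_k$, gives $\hat{\by}_k \in \cY$ with $\bm{g}(\bar{\bx},\hat{\by}_k) \geq \bm{0}$ and $\bm{d}(\bxi)^\top \hat{\by}_k \to -\infty$, contrary to \ref{A2}. In both problems, \eqref{eq:near} therefore forces $\phi_k \to 0$.

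Besides $\bm{A}\by_k \geq \bm{a}$, the point $\by_k$ satisfies
\begin{align*}
& \bm{W}\by_k \geq \bm{h}(\bz_k) - \bm{T}\bx_k, \text{ where } \|\bz_k - \bxi\|_1 = \phi_k, && \text{in \ref{P}}, \\
& \bm{g}(\bx_k,\by_k) \geq \bm{0} \text{ and } g_i(\bx_k,\by_k) \leq \phi_k \text{ for } i \in \cI(\bxi), && \text{in \ref{PI}}.
\end{align*}
Each is a system in $\by_k$ with a fixed matrix, whose rows come from $\bm{A}$ and $\pm\bm{W}$. Its right-hand side converges, and the limiting system is that of the second-stage problem at $(\bar{\bx},\bxi)$. Along a subsequence, Lemma~\ref{lem:repair} gives feasible solutions $\hat{\by}_k$ of that problem with $\hat{\by}_k - \by_k \to \bm{0}$. By \eqref{eq:near}, their costs are
\[
\bm{c}(\bxi)^\top \bar{\bx} + \bm{d}(\bxi)^\top \hat{\by}_k
= \bm{c}(\bxi)^\top \bx_k + \bm{d}(\bxi)^\top \by_k + o(1) \leq \alpha + o(1).
\]
The second-stage value at $(\bar{\bx},\bxi)$ is thus at most $\alpha$. Since $\bar{\bx}$ was chosen before $\bxi$, the proof is complete.
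\end{proof}

\subsection{Optimal Lagrange multipliers}\label{sec:multipliers}

Like the statements in \cite{S}, Theorem~\ref{thm:main} does not assert that the suprema over $\lambda$ are attained. The original proof does assert this for every feasible instance, and the next example shows that it is not true.

\begin{example}[No finite multiplier for the two-stage problem]\label{ex:unattained}
Let $\cX = [0,1]$, $\cY = \{1\}$ and $\Xi = \{0,1\}$, with objective $(1-\xi)(y-x)$ and constraint $x \leq 1 - \xi$. Only $x = 0$ is feasible in both scenarios, so the optimal value of \ref{P} is $1$. However, $\cL(x,0,\lambda) = 1 - x$ and $\cL(x,1,\lambda) = \lambda x$, so that
\[
\inf_{x \in \cX} \sup_{\xi \in \Xi} \cL(x,\xi,\lambda) = \min_{x \in [0,1]} \max\{1-x, \lambda x\} = \frac{\lambda}{1+\lambda} < 1 \qquad \text{for all } \lambda \geq 0.
\]
The same functions arise in \ref{PI} with $g(x,y) = x$, $\cI_1^0 = \emptyset$ and $\cI_1^1 = \{1\}$.

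Relatively complete recourse does not help. In \ref{P}, add a binary recourse variable $w$ of cost $2$ and relax the constraint to $x \leq 1 - \xi + w$. Every $x$ is now feasible and $\cL(x,1,\lambda) = \min\{\lambda x, 2\}$, while the two values remain $1$ and $\lambda/(1+\lambda)$.
\end{example}

For a fixed first-stage decision, a finite multiplier does exist, as observed in the proof of \cite[Theorem~1]{S}. We recover this by adding to our argument a bound on dual vertices, of the kind used in \cite[Theorem~3]{LS}. This is the only place where we use linear programming duality.

\begin{proposition}[Finite multiplier for a fixed decision]\label{prop:finite}
Let $\bx \in \cX$ and $\bxi \in \Xi$. If $\cQ(\bx,\bxi) < +\infty$, then $\cL(\bx,\bxi,\lambda) = \cQ(\bx,\bxi)$ for all large $\lambda$. The same holds for $\cQ_\cI$ and $\cL_\cI$.
\end{proposition}

\begin{proof}
Let $\alpha$ be the second-stage value, which is finite by \ref{A1} or \ref{A2}. The Lagrangian is non-decreasing in $\lambda$ and at most $\alpha$, so if the claim fails, it is less than $\alpha$ at every $\lambda = k$. The proof of Theorem~\ref{thm:main}, with $\bx_k = \bx$, then gives a subsequence of solutions satisfying \eqref{eq:near} and feasible recourse decisions $\hat{\by}_k$ with $\hat{\by}_k - \by_k \to \bm{0}$. For large $k$, the integer coordinates of $\by_k$ and $\hat{\by}_k$ agree.

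Fix the integer variables at these values, and let $\bm{v}$ collect the continuous variables of the Lagrangian problem. Its constraints, cost and penalty take the forms $\bm{G}\bm{v} \geq \bb_k$, $\bm{f}^\top \bm{v} + \gamma_k$ and $\bm{\pi}^\top \bm{v} + \delta_k$, where $\bm{G}, \bm{f}, \bm{\pi}$ do not depend on $k$. The linear program
\[
\min \big\{ \bm{f}^\top \bm{v} + \gamma_k : \bm{G}\bm{v} \geq \bb_k, \; \bm{\pi}^\top \bm{v} + \delta_k \leq 0 \big\}
\]
is a restriction of the second-stage problem, so its value is at least $\alpha$. It is feasible because of $\hat{\by}_k$. By duality, some vertex $(\bm{\mu}_k,\lambda_k)$ of the pointed polyhedron $\{(\bm{\mu},\lambda) \geq \bm{0} : \bm{G}^\top \bm{\mu} = \bm{f} + \lambda\bm{\pi}\}$ satisfies $\bm{\mu}_k^\top \bb_k + \lambda_k \delta_k + \gamma_k \geq \alpha$. This polyhedron does not depend on $k$ and has finitely many vertices, so $\lambda_k \leq k$ for large $k$. At the point $\bm{v}_k$ of \eqref{eq:near}, we obtain the contradiction
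\[
\alpha > \bm{f}^\top \bm{v}_k + \gamma_k + \lambda_k(\bm{\pi}^\top \bm{v}_k + \delta_k)
= \bm{\mu}_k^\top \bm{G}\bm{v}_k + \lambda_k \delta_k + \gamma_k \geq \alpha. \qedhere
\]
\end{proof}

\subsection{The assumption on the data}\label{sec:assumption}

Read literally, \cite{S} allows an irrational matrix $\bm{W}$ together with unbounded integer variables. The familiar $\sqrt{2}$ construction from integer programming shows that the theorem is false in that generality.

\begin{example}[Failure without \ref{A3}]\label{ex:irrational}
Let $\cX = \Xi = \{0\}$ and $\cY = \{\by \in \Z^2 : y_1 \geq 1\}$, with zero costs and constraints $0 \leq \sqrt{2}\,y_1 - y_2 \leq \xi$. On $\cY$, the quantity $\sqrt{2}\,y_1 - y_2$ takes arbitrarily small positive values but never vanishes. Hence $\cQ(0,0) = +\infty$, whereas $\cL(0,0,\lambda) = 0$ for all $\lambda$. The same happens in \ref{PI} with $g(x,\by) = \sqrt{2}\,y_1 - y_2$ and $\cI_1^0 = \{1\}$.

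Assuming finitely many extreme points would not rescue \eqref{eq:general}. Take instead $\cX = [0,1]$ and the constraints $\sqrt{2}\,y_1 - y_2 = x$ and $x \leq \xi$. Each $x$ admits at most one $\by$, so the feasible set of each Lagrangian problem is empty or a segment $\{\by\} \times [x,1]$. The two sides of \eqref{eq:general} are still $+\infty$ and $0$.
\end{example}

\begin{remark}[The exact condition]
Our argument for \ref{P} extends to every recourse structure for which the theorem holds regardless of $\bm{h}$. For a cost vector $\bm{d}$, let $V(\bb) = \inf\{\bm{d}^\top \by : \by \in \cY, \; \bm{W}\by \geq \bb\}$. The proof of \eqref{eq:general} needs Lemma~\ref{lem:repair} only to conclude that $V(\bb) \leq \liminf_k V(\bb_k)$ when $\bb_k \to \bb$. It therefore remains valid if \ref{A3} is replaced by lower semicontinuity of $V$ for each $\bm{d} = \bm{d}(\bxi)$.

Conversely, suppose that \eqref{eq:pointwise} holds for $\cX = \Xi = \{0\}$ and $\bm{h}(z) = \bb - z\one$. If $\bb_k \to \bb$, then the choice $z = \|\bb_k - \bb\|_\infty$ gives $\cL(0,0,\lambda) \leq V(\bb_k) + \lambda\|\bb_k - \bb\|_\infty$ for large $k$. Hence $V(\bb) = \sup_\lambda \cL(0,0,\lambda) \leq \liminf_k V(\bb_k)$.
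\end{remark}

\section{Conclusions}\label{sec:conclusions}

Strong duality for two-stage robust problems with binary uncertainties follows from a convergent subsequence of first-stage decisions and a small repair of the recourse decisions. For rational matrices, the repair consists of replacing fractional parts by their limit. The argument avoids the uniform finite multiplier of the original proof, which Example~\ref{ex:unattained} shows need not exist. When the first stage has continuous variables, solving the penalized two-stage problem at a fixed multiplier can therefore underestimate the optimal value, however large that multiplier is. A natural next question is which such problems do admit a finite optimal multiplier.

\end{document}
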